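\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Nearly Root-$n$ Center of Symmetry for Big Functional Data\\ in Every Banach Space of Nontrivial Type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The metric depth orders curves by their distance to a center of symmetry, and for big functional data this center must be approximated from a subsample. We ask how large the subsample has to be. Averaging $n$ curves guarantees an error of order $n^{-1/2}$ only in Banach spaces of type 2, and in spaces of lower type the exponent can be arbitrarily small. We prove that symmetry removes this obstacle. In every separable Banach space of nontrivial type, and so in every uniformly convex one, a single estimator locates the center of every symmetric distribution with root mean square error at most $C^{\log^* n}\sigma/\sqrt n$. Here $\sigma$ is the root mean square distance to the center, $\log^*$ is the iterated logarithm and $C$ depends only on the space. When the curves may carry nuisance components from an arbitrary given subspace, there is a dichotomy: this rate holds if the type is nontrivial, and otherwise no number of curves does better in the worst case than one. The estimator hides the center in an artificial regression problem, which is solved by averaging penalized fits.
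\end{abstract}

\section{Introduction}

A statistical depth ranks observations from the center of a distribution outwards. For functional data, \citet{NB16} listed the properties that such a ranking should have. \citet{NB21} then proposed the metric depth, a decreasing function of the distance to a center of symmetry, in which the practitioner is free to choose the distance. Finding the center is the expensive step. To analyse a Positron Emission Tomography (PET) scan with a quarter of a million curves, \citet{NA22} replaced it by a random center determined by subsamples. They studied its convergence for a fixed distribution, without a rate. Their approach raises a basic question: for a given distance, how many curves are needed to locate a center of symmetry, whatever the distribution and however fine the grid?

For the mean, the answer is classical. The sample mean converges uniformly only in spaces of nontrivial type, and it does so at rate $n^{-1/2}$ only in spaces of type 2 \citep{Beck,HJP,MP}. If the best type is $p<2$, no estimator of the mean beats $n^{1/p-1}$. For $p=1.1$ this is $n^{-1/11}$. Modern robust estimators \citep{Minsker,LM,Whitehouse} improve the dependence on the confidence level, but cannot improve this rate. In particular, the bound of \citet{LM} for general norms contains the expected error of the symmetrized sample mean. Symmetry is known to help with efficiency and heavy tails in Euclidean spaces \citep{Stone,NST}, and for norms such as that of $L^p$ it can be exploited one point of the domain at a time. A general norm has no such pointwise structure.

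This paper shows that none is needed. If the space has type $p$ for \emph{some} $p>1$, we construct an estimator with
\begin{equation}\label{main}
\bigl(\E\|\hat\theta_n-\theta\|^2\bigr)^{1/2}\le \frac{C^{\log^* n}}{\sqrt n}\,\bigl(\E\|X-\theta\|^2\bigr)^{1/2}
\end{equation}
whenever $X$ is symmetric about $\theta$. The factor $C^{\log^* n}$ grows more slowly than every fixed iterate of the logarithm, and $n^{-1/2}$ cannot be improved even on the real line. The type thus affects the constant but not the exponent. The result covers all uniformly convex spaces. Among them are the Lebesgue, Sobolev, Besov, mixed-norm and Schatten spaces with exponents in $(1,\infty)$, together with all their subspaces and quotients. Nontrivial type is exactly the condition under which \eqref{main}, or even uniform consistency, holds over all quotients.

The proof has two ingredients. First, a linear map from $\RR^M$ into the space can be learned up to the noise level from nearly $M$ random evaluations, even if the noise is biased. The reason is that \emph{any} fit that agrees with the responses, and is not too large, is nearly unbiased. Second, symmetry lets us manufacture noisy evaluations of the map $a\mapsto\langle a,b\rangle\theta$ whose noise is independent of the vector $b$. The error of the fitted map is then blind to $b$. Evaluating at $b$, the signal is multiplied by $|b|^2\approx M$, while the error stays at the noise level, which is of order $\sqrt M$.

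The main external tool is the $K$-convexity theorem of \citet{Pisier82}. Averaging fits is in the spirit of \citet{Breiman}, and spending a fresh batch on each correction recalls \citet{Gross}. Intersections of Gaussian slabs are used as in discrepancy theory \citep{Gluskin,Giannopoulos}. The local theory of Banach spaces has also been applied to interpolation of scalar responses by \citet{KB}.

Section \ref{back} gives the notation and the results that we quote. Section \ref{meth} defines the estimator, proves \eqref{main} and extends it to heavy tails, outliers and integrated norms. Section \ref{comp} compares it with existing centers and proves the dichotomy. Section \ref{appl} gives two applications, and Section \ref{conc} says what remains open.

\section{Notation and background}\label{back}

$\F\ne\{0\}$ denotes a separable real Banach space and $|\cdot|$ the Euclidean norm. For a random element $W$ we write $\|W\|_{L^2}=(\E\|W\|^2)^{1/2}$. We let $\log^* n$ be the least $j\ge1$ for which the $j$-fold logarithm of $n$ is at most 1.

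The distribution $P$ of $X$ is \emph{symmetric} about $\theta$ if $X-\theta$ and $\theta-X$ have the same law. We then put $\sigma(P)=\|X-\theta\|_{L^2}$. Since $\max(\|x+y\|,\|x-y\|)\ge\max(\|x\|,\|y\|)$, such a $\theta$ satisfies
$$P\{y:\|y-x\|\ge\max(\|x-\theta\|,\|y-\theta\|)\}\ge1/2\quad\text{for all }x,$$
which is the inequality defining $d$-symmetry in \citet{NB21}. That weaker notion admits no uniform rate even on the line. For two atoms of masses $1/2\pm\eta$ the heavier one is the only center, and it cannot be identified as $\eta\to0$.

An \emph{estimator} is a Borel function of independent curves $X_1,\dots,X_n$ with law $P$ and of independent auxiliary randomness. It is \emph{balanced} if its law is symmetric about $\theta$ whenever $P$ is. The minimax risk is
$$\rho_n(\F)=\inf_{\hat\theta}\ \sup_P\ \|\hat\theta-\theta\|_{L^2}/\sigma(P),$$
where $P$ ranges over symmetric distributions with $0<\sigma(P)<\infty$. The estimator $X_1$ and the Gaussian location model on a line show that $n^{-1/2}\le\rho_n(\F)\le1$.

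$\F$ has \emph{type} $p\in[1,2]$ with constant $T$ if, for all finite families $(x_j)$ and independent uniform signs $\varepsilon_j$,
\begin{equation}\label{type}
\Bigl\|\sum_j\varepsilon_jx_j\Bigr\|_{L^2}\le T\Bigl(\sum_j\|x_j\|^p\Bigr)^{1/p}.
\end{equation}
The type is \emph{nontrivial} if this holds for some $p>1$.

Let $g$ have the standard Gaussian law $\gamma$ on $\RR^M$. Linear maps $v:\RR^M\to\F$ are normed by $\ell(v)=\|vg\|_{L^2}$. This norm satisfies $\|vb\|\le\ell(v)|b|$ for vectors $b$, and $\ell(vS)\le\ell(v)\|S\|_{\rm op}$ for matrices $S$. The map $a\mapsto\langle b,a\rangle x$ is written $x\otimes b$. We quote four results.

\begin{itemize}
\item[F-1.] (\citealp{Pisier82}; see \citealp[Chapter 2]{Pisier89} for the Gaussian form.) If $\F$ has nontrivial type, there is $K_0$ such that $\ell(\E[U\otimes g])\le K_0\|U\|_{L^2}$ for every $M$ and every $\F$-valued $U$ defined on the same probability space as $g$.
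\item[F-2.] \citep[Theorem 4.6.1, integrated]{Vershynin} If $a_1,\dots,a_L$ are independent and uniform on $\{-1,1\}^M$, $L\ge M$ and $\hat\Sigma=L^{-1}\sum_la_la_l^\top$, then $\E\|\hat\Sigma-\mathrm{Id}\|_{\rm op}^2\le C_0^2M/L$, with $C_0$ absolute.
\item[F-3.] \citep{Royen} $\gamma(A\cap B)\ge\gamma(A)\gamma(B)$ for closed convex sets $A,B$ symmetric about $0$.
\item[F-4.] \citep{MP} Let $\F$ be infinite-dimensional and let $p_*$ be the supremum of its types. For all $m$ and $\eta>0$ there are $x_1,\dots,x_m\in\F$ with $(1-\eta)\|\alpha\|_{p_*}\le\|\sum_j\alpha_jx_j\|\le\|\alpha\|_{p_*}$ for all $\alpha\in\RR^m$.
\end{itemize}

The type enters our construction through two inequalities. Let $a$ be uniform on $\{-1,1\}^M$ and let $U$ depend on $a$ in any way. Apply F-1 with $g_j=a_j|g_j'|$, where $g'$ is an independent Gaussian vector. Since $\E[U\otimes g]=\sqrt{2/\pi}\,\E[U\otimes a]$, there is $K\ge1$ with
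\begin{equation}\label{K}
\ell(\E[U\otimes a])\le K\|U\|_{L^2}.
\end{equation}
Next, let $e_1,\dots,e_R$ be independent copies of a random linear map $e$. Then
\begin{equation}\label{avg}
\Bigl\|\ell\Bigl(\frac1R\sum_{j}e_j-\E e\Bigr)\Bigr\|_{L^2}\le 2TR^{1/p-1}\|\ell(e)\|_{L^2}.
\end{equation}
To see this, fix $g$ and apply symmetrization, \eqref{type} and H\"older's inequality to the vectors $e_jg$. Then integrate the squared inequality over $g$.

\section{Methodology}\label{meth}

In this section $\F$ satisfies \eqref{type}, with $p>1$, and \eqref{K}. We fix positive integers $R,\Lambda$ and a power of two $\tau$ such that
$$2TR^{1/p-1}\le\frac1{96},\qquad \frac{C_0}{\sqrt\Lambda}\le\frac1{96},\qquad \tau^2\ge4J,\quad\text{where }J=R\Lambda.$$
The constants $C,C_1,C_2,C_3\ge1$ depend only on $p$, $T$ and $K$.

\subsection{Definition of the masked center}

We first describe how an estimate of a linear map is improved with new evaluations.

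\begin{definition}[Update]\label{upd}
Let $\hat u:\RR^M\to\F$ be linear, and let $JM$ pairs $(a,y)\in\RR^M\times\F$ be given. Split them into $R$ blocks of size $L=\Lambda M$. In each block, form the residuals $r_l=y_l-\hat ua_l$ and choose a linear map $h$ with $Q(h)\le2\inf Q$, where
$$Q(h)=\ell(h)+32K\Bigl(\frac1L\sum_{l=1}^L\|r_l-ha_l\|^2\Bigr)^{1/2}.$$
The \emph{update} $\hat u^+$ is $\hat u$ plus the average of the $R$ chosen maps.
\end{definition}

To be specific, $h$ is the first admissible term of a fixed dense sequence starting at $0$. Such a term exists by continuity if $\inf Q>0$. If $\inf Q=0$, all residuals vanish and $h=0$ is admissible. Thus $h$ is a Borel function of the $a_l$ and the $r_l$ alone.

The estimator itself is built from estimators that use much smaller samples.

\begin{definition}[Masked center]\label{mask}
Let $M\ge64$ be a power of 4 and put $q=\log_2M$. Let $S_1,\dots,S_m$ be balanced estimators, with $S_j$ based on $j$ curves.
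\begin{enumerate}
\item \emph{Rows.} There are rounds $t=q,q-1,\dots,0$. The rows of round $q$ are the $M$ coordinate vectors of $\RR^M$. Every other round has $JM$ rows, all independent and uniform on $\{-1,1\}^M$. Denote the collection of all rows by $\mathcal A$.
\item \emph{Hidden vector.} Let
$$\mathcal K=\{\beta\in\RR^M:|\langle a,\beta\rangle|\le2^t\tau\sqrt M\text{ for every $t$ and every row $a$ of round }t\}.$$
Draw $\beta$ from $\gamma$ conditioned on $\mathcal K\cap\{|\beta|>\sqrt M/10\}$. Obtain $b$ by rounding each coordinate of $\beta$ towards zero to a multiple of $1/M$.
\item \emph{Responses.} Put $H_t=2^{t+1}\tau\sqrt M$, and let $w_{t,1},w_{t,2},\dots$ be the $\log_2(4MH_t)$ weights
$$\frac{H_t}2,\ \frac{H_t}4,\ \dots,\ \frac1M,\ \frac1{2M},\ \frac1{2M}.$$
For each row $a$ of round $t$, choose signs $\omega_i$, by a fixed rule, with $\sum_i\omega_iw_{t,i}=\langle a,b\rangle$. The response of this row is $y=\sum_i\omega_iw_{t,i}Z_i$, where $Z_i$ is the value of $S_j$ with $j=\lceil m2^{-t-i}\rceil$. Each $Z_i$ of each row is computed from curves and auxiliary randomness reserved for it alone.
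\item \emph{Fit.} Let $\hat u_q$ map each coordinate vector to its response. For $t=q-1,\dots,0$, let $\hat u_t$ be the update of $\hat u_{t+1}$ with the rows and responses of round $t$.
\end{enumerate}
The \emph{masked center} is $\hat\theta=\hat u_0b/|b|^2$.
\end{definition}

Lemma \ref{hid} shows that the set in step 2 has positive measure. The signs in step 3 exist because $M\langle a,b\rangle$ is an integer and $|\langle a,b\rangle|\le2^t\tau\sqrt M+1\le H_t$. Indeed, in units of $1/M$, the signed sums of $1,2,4,\dots,MH_t/2$ are all the odd integers of absolute value below $MH_t$, and the last two weights add $-1$, $0$ or $1$. No step requires knowledge of $\sigma(P)$.

\subsection{Theoretical properties}

The first result says that an update contracts the error down to the noise level. The noise need not be centered, and it may depend on the row.

\begin{theorem}\label{contr}
Let $u,\hat u:\RR^M\to\F$ be fixed linear maps. Suppose that the pairs in Definition \ref{upd} are independent copies of $(a,ua+\zeta)$, where $a$ is uniform on $\{-1,1\}^M$ and $\|\zeta\|_{L^2}\le s$. Then
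$$\|\ell(u-\hat u^+)\|_{L^2}\le\tfrac18\,\ell(u-\hat u)+5Ks.$$
\end{theorem}

\begin{proof}
Put $v=u-\hat u$ and consider one block. Its residuals are $r_l=va_l+\zeta_l$. Let $z=(L^{-1}\sum_l\|\zeta_l\|^2)^{1/2}$, so that $\|z\|_{L^2}\le s$ and
$$Q(h)\le2Q(v)=2\ell(v)+64Kz.$$
The error of the block is $e=v-h$, and $ea_l=(r_l-ha_l)-\zeta_l$. Hence
\begin{equation}\label{two}
\ell(e)\le3\ell(v)+64Kz,\qquad \Bigl(\frac1L\sum_l\|ea_l\|^2\Bigr)^{1/2}\le\frac{\ell(v)}{16K}+3z.
\end{equation}
In particular, $\|\ell(e)\|_{L^2}\le A:=3\ell(v)+64Ks$.

So $e$ is small on the rows of its own block. This does not make $\ell(e)$ small, but it does make the mean of $e$ small. With $\hat\Sigma$ as in F-2,
$$e=\frac1L\sum_l(ea_l)\otimes a_l+e(\mathrm{Id}-\hat\Sigma).$$
Take expectations. To each term of the sum apply \eqref{K} with $U=ea_l$, and to the last term apply the Cauchy--Schwarz inequality and F-2. By \eqref{two},
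$$\ell(\E e)\le\frac KL\sum_l\|ea_l\|_{L^2}+\frac{C_0}{\sqrt\Lambda}A\le\frac{\ell(v)}{16}+3Ks+\frac A{96}.$$
Finally, $u-\hat u^+$ is the average of $R$ independent copies of $e$. By \eqref{avg},
$$\|\ell(u-\hat u^+)\|_{L^2}\le\ell(\E e)+\frac A{96}\le\frac{\ell(v)}8+\frac{13}3Ks.\qedhere$$
\end{proof}

The hidden vector depends on the rows. Nevertheless, given the rows, it is long and no linear map is larger on it than on a Gaussian vector, up to a constant.

\begin{lemma}\label{hid}
For every value of $\mathcal A$, the conditional law of $b$ is well defined and symmetric about $0$. Moreover, $|b|\ge\sqrt M/20$, and $\E[\|vb\|^2\mid\mathcal A]\le4\ell(v)^2$ for every fixed linear map $v$.
\end{lemma}

\begin{proof}
Every row has $|a|\le\sqrt M$. By Chebyshev's inequality, each slab of round $t$ in the definition of $\mathcal K$ has Gaussian measure at least $1-4^{-t}\tau^{-2}\ge\exp(-2\cdot4^{-t}\tau^{-2})$. Repeated use of F-3 gives
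$$\gamma(\mathcal K)\ge\exp\Bigl(-2JM\tau^{-2}\sum_{t\ge0}4^{-t}\Bigr)\ge\exp(-M).$$
The Chernoff bound for the $\chi^2$ distribution gives
$$\gamma\{|\beta|\le\sqrt M/10\}\le10^{-M}\exp(M/2)\le\tfrac12\exp(-M).$$
So the set on which we condition has measure at least $\gamma(\mathcal K)/2$.

Applying F-3 to $\mathcal K$ and $\{\beta:\|v\beta\|\le x\}$ shows that $\gamma(\|v\beta\|>x\mid\mathcal K)\le\gamma(\|v\beta\|>x)$ for all $x>0$. Therefore $\E[\|v\beta\|^2\mid\mathcal A]\le2\ell(v)^2$. Since $|b-\beta|\le M^{-1/2}$ and $M\ge64$, we have $\|v(b-\beta)\|\le\ell(v)/8$ and $|b|\ge\sqrt M/20$. The moment bound follows because $\sqrt2+1/8<2$. Symmetry holds because the conditioning set is symmetric and the rounding is odd.
\end{proof}

Next we show that the masked center inherits the root-$n$ accuracy of the small estimators from which it is built.

\begin{proposition}\label{level}
The masked center is balanced and uses at most $C_1M(m+\log^2M)$ curves. If $P$ is symmetric about $\theta$ and $\|S_j-\theta\|_{L^2}\le\kappa/\sqrt j$ for all $j\le m$, then
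$$\|\hat\theta-\theta\|_{L^2}\le C_2\kappa/\sqrt{Mm}.$$
\end{proposition}

\begin{proof}
A row of round $t$ uses at most $m2^{-t}+\log_2(4MH_t)$ curves. Summing over the rows and rounds gives at most $JM\{2m+(q+1)\log_2(8\tau M^{5/2})\}$ curves, as required.

Let $P$ be symmetric about $\theta$ and put $u=\theta\otimes b$. The response of a row $a$ of round $t$ is
$$y=ua+\zeta,\qquad\text{where }\zeta=\sum_iw_{t,i}\,\omega_i(Z_i-\theta).$$
The signs are functions of $(\mathcal A,b)$. The errors $Z_i-\theta$, over all rows, are symmetric, mutually independent and independent of $(\mathcal A,b)$. Multiplying them by the signs therefore leaves their conditional joint law unchanged. Hence \emph{the noises $\zeta$ are independent of $(\mathcal A,b)$}. They are also mutually independent, and identically distributed within each round.

As $w_{t,i}\le2^{1-i}H_t$, each noise of round $t$ satisfies
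$$\|\zeta\|_{L^2}\le\sum_{i\ge1}2^{1-i}H_t\,\frac{\kappa\,2^{(t+i)/2}}{\sqrt m}\le2^{3t/2}s,\qquad\text{where }s=10\tau\kappa\sqrt{M/m}.$$

Let $v_t=u-\hat u_t$. The map $v_q$ sends each coordinate vector to minus its noise. In round $t<q$ the residuals are $v_{t+1}a+\zeta$, and the correction depends only on the rows and the residuals. By induction, $v_t$ is a function of the rows and noises of rounds $t,\dots,q$ alone. This has two consequences.

First, $v_{t+1}$ is independent of the rows and noises of round $t$. We may condition on it and apply Theorem \ref{contr} with the pair $(v_{t+1},0)$ in place of $(u,\hat u)$. This gives
$$\|\ell(v_t)\|_{L^2}\le\tfrac18\|\ell(v_{t+1})\|_{L^2}+5K2^{3t/2}s.$$
The triangle inequality gives $\|\ell(v_q)\|_{L^2}\le M2^{3q/2}s$. Since $2^q=M$,
$$\|\ell(v_0)\|_{L^2}\le M^{-1/2}s+5Ks\sum_{t\ge0}2^{-3t/2}\le9Ks.$$

Second, $v_0$ and $b$ are conditionally independent given $\mathcal A$. Now $ub=|b|^2\theta$, so
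$$\hat\theta-\theta=-v_0b/|b|^2.$$
By Lemma \ref{hid} this error is symmetric, whether or not $\kappa$ is finite, and
$$\|\hat\theta-\theta\|_{L^2}\le\frac{400}M\cdot2\|\ell(v_0)\|_{L^2}\le\frac{72000\,K\tau\kappa}{\sqrt{Mm}}.\qedhere$$
\end{proof}

It suffices to take $m$ of order $\log^2n$. Very few levels of recursion are then needed, and we obtain the main result.

\begin{theorem}\label{thm}
Let $\F$ be a separable Banach space of nontrivial type. For every $n$ there is a balanced estimator $\hat\theta_n$, based on $n$ curves, such that for every $\theta$ and every $P$ symmetric about $\theta$,
$$\|\hat\theta_n-\theta\|_{L^2}\le C^{\log^* n}\,\sigma(P)/\sqrt n.$$
\end{theorem}

\begin{proof}
Put $f(n)=\lceil\log^2n\rceil$. Choose $n_0\ge16$ so that, for all $n>n_0$, we have $f(f(n))\le\log n$ and $128C_1f(n)\le n$.

For $n\le n_0$ let $\hat\theta_n=X_1$. For $n>n_0$, put $m=f(n)<n$ and let $M$ be the largest power of 4 with $2C_1Mm\le n$. Let $\hat\theta_n$ be the masked center built from $S_j=\hat\theta_j$, $j\le m$. Since $64\le M\le n$, Proposition \ref{level} shows that it is balanced and uses at most $n$ curves. Also, $Mm>n/(8C_1)$.

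Let $\phi(n)$ be the least number such that $\|\hat\theta_j-\theta\|_{L^2}\le\phi(n)\sigma(P)/\sqrt j$ for all $j\le n$ and all symmetric $P$. Then $\phi(n_0)\le\sqrt{n_0}$. With $C_3=C_2\sqrt{8C_1}$, Proposition \ref{level} gives
$$\phi(n)\le\max\{\sqrt{n_0},\,C_3\,\phi(f(n))\}\qquad\text{for }n>n_0.$$
At most $2\log^* n$ applications of $f$ take $n$ into $[1,n_0]$. Hence $\phi(n)\le\sqrt{n_0}\,C_3^{2\log^* n}$.
\end{proof}

\subsection{Heavy tails, outliers and several continuous dimensions}

We use a standard selection rule \citep{NY,HS}. Given $y_1,\dots,y_k$, find around each $y_i$ the smallest closed ball that contains more than half of the points. \emph{Select} the first $y_i$ whose ball has minimal radius.

If more than half of the points are within $x$ of $\theta$, the selected point is within $3x$ of $\theta$, because its ball has radius at most $2x$ and contains one of those points. The selected index depends only on distances, so selection is a balanced estimator.

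The next result needs no moments and tolerates outliers.

\begin{corollary}
For integers $n\ge2$ and $1\le B\le n$ there is an estimator $\hat\theta$ with the following property. Let $P$ be symmetric about $\theta$, with $P(\|X-\theta\|\le r)\ge0.9$. With probability at least $1-\exp(-B/6)$,
$$\|\hat\theta-\theta\|\le C^{\log^* n}\,r\sqrt{B\log n/n},$$
even after any $\lfloor B/10\rfloor$ of the curves are replaced arbitrarily.
\end{corollary}

\begin{proof}
Put $k=\lceil4\log n\rceil+10$ and $n'=\lfloor n/(Bk)\rfloor$. Form $B$ disjoint batches of $\lfloor n/B\rfloor$ curves. If $n'=0$, the estimate from a batch is its first curve. Otherwise, form $n'$ disjoint groups of size $k$ in the batch, select a curve from each, and apply $\hat\theta_{n'}$ to the selected curves.

By Hoeffding's inequality, a selected curve is farther than $3r$ from $\theta$ with probability at most $\exp(-0.32k)\le1/(20n)$. So, with probability at least $0.95$, all the selected curves of a batch are within $3r$. Given this event they are still independent, identically distributed and symmetric about $\theta$. Theorem \ref{thm} and Markov's inequality show that the batch estimate is within $x=C^{\log^* n}r\sqrt{Bk/n}$ of $\theta$ with probability at least $0.9$. This also holds if $n'=0$, since then $Bk>n$.

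By Hoeffding's inequality again, fewer than $0.4B$ batches fail, except with probability $\exp(-0.18B)$. The replacements affect at most $0.1B$ batches. Selecting among the $B$ batch estimates therefore gives an error of at most $3x$.
\end{proof}

The PET curves in \citet{NA22} are compared in the $L^1$ distance, whose type is trivial. Norms that integrate over one variable are nevertheless covered. Below, $I\subset\RR^k$ is compact, and $\mathfrak G$ may be $\RR$ or, for instance, a Sobolev space of three-dimensional images.

\begin{corollary}\label{L1}
Let $\mathfrak G$ be a separable Banach space of nontrivial type. On $L^1(I;\mathfrak G)$ there is an estimator such that, for every $P$ symmetric about $\theta$,
$$\E\|\hat\theta-\theta\|\le C^{\log^* n}\,n^{-1/2}\,\E\|X-\theta\|,$$
where $C$ depends only on $\mathfrak G$.
\end{corollary}

\begin{proof}
We may assume $n\ge3$. Consider first a symmetric sample in $\mathfrak G$, with tail $G(x)=P(\|X-\theta\|>x)$ and $\mu=\int_0^\infty G$. If $Y$ is selected from three observations, then $\Pr(\|Y-\theta\|>3x)\le3G(x)^2$. As $xG(x)\le\mu$,
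$$\E\|Y-\theta\|^2\le54\int_0^\infty xG(x)^2\,dx\le54\mu^2.$$
Applying Theorem \ref{thm} to $\lfloor n/3\rfloor$ independent copies of $Y$ gives a mean error of at most $C^{\log^* n}n^{-1/2}\mu$.

For a sample in $L^1(I;\mathfrak G)$, take jointly measurable representatives and apply this estimator to $X_1(t),\dots,X_n(t)$ for each $t\in I$. For almost every $t$, the law of $X(t)$ is symmetric about $\theta(t)$. Integrating the bound over $t$ proves the claim. It also shows that the output is almost surely integrable when $\E\|X-\theta\|<\infty$; if it is not integrable, return $X_1$.
\end{proof}

\section{Comparison with existing centers and optimality}\label{comp}

The random center of \citet{NA22} belongs to the support of $P$. The deepest observed curve, depth-trimmed means and depth-weighted means belong to the affine hull of the sample. The following standard consequences of F-4 show that such estimators cannot attain the rate of Theorem \ref{thm} when $p_*<2$. They also show that symmetry is essential.

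\begin{proposition}
Let $\F$ be infinite-dimensional, $n\ge1$ and $\eta\in(0,1)$.
\begin{itemize}
\item[(a)] There is a distribution on the unit ball, symmetric about $0$, whose support points all have norm at least $1-\eta$. For this distribution, with probability at least $1-\eta$, every affine combination of $X_1,\dots,X_n$ has norm at least $(1-\eta)n^{1/p_*-1}$.
\item[(b)] For every estimator $\hat\mu$ there is a distribution on the unit ball, with mean $\mu$, such that $\E\|\hat\mu-\mu\|\ge\frac12(1-\eta)n^{1/p_*-1}$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Take $x_1,\dots,x_m$ from F-4 with $m\ge n^2/\eta$, and the uniform distribution on the points $\pm x_j$. With probability at least $1-\eta$ the sampled indices are distinct. If $\sum_{i\le n}\alpha_i=1$, then $\|\alpha\|_{p_*}\ge n^{1/p_*-1}$, which gives the claim.

(b) Take $m=2n$, draw uniform signs $\varepsilon_j$, and use the uniform distribution on the points $\varepsilon_jx_j$. At least $n$ indices are not sampled. Reversing their signs preserves the data and the posterior probability, and moves the mean by at least $(1-\eta)n^{1/p_*-1}$. The Bayes risk is at least half of this distance.
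\end{proof}

Suppose now that each curve is observed only up to an arbitrary nuisance component in a known closed subspace $E\subsetneq\F$. This could be a baseline, or the part of the curve that the instrument does not record. The data and the center then lie in the quotient $\F/E$, and the error is measured by its distance to $E$. The worst case over $E$ has only two possible behaviours.

\begin{theorem}\label{dich}
Let $\F$ be a separable Banach space and put $\bar\rho_n=\sup_E\rho_n(\F/E)$.
\begin{itemize}
\item[(a)] If $\F$ has nontrivial type, then $n^{-1/2}\le\bar\rho_n\le C^{\log^* n}n^{-1/2}$ for all $n$.
\item[(b)] Otherwise, $\bar\rho_n=1$ for all $n$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) In \eqref{K} we may replace $U$ by $\E[U\mid a]$. Then \eqref{type} and \eqref{K} both involve finitely many vectors. By lifting these vectors with almost no increase in norm, both inequalities pass to $\F/E$ with the same constants. Theorem \ref{thm} applies with $C$ independent of $E$.

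(b) Here $p_*=1$. Fix $d$ and $\eta\in(0,1)$, and take $2^d$ vectors $x_\omega$, $\omega\in\{-1,1\}^d$, from F-4. On their span define a linear map by $\pi x_\omega=\omega$. Each coordinate of $\pi$ has norm at most $1/(1-\eta)$. Extend the coordinates to $\F$ by the Hahn--Banach theorem and let $E=\ker\pi$. Then $\F/E$ is $\RR^d$ with a norm lying between $(1-\eta)\|\cdot\|_\infty$ and $\|\cdot\|_\infty$.

Let $\theta,\xi_1,\dots,\xi_n$ be independent and uniform on $\{-1,1\}^d$, and put $X_i=\theta+\xi_i$. Given $\theta$, this is a symmetric sample with $\sigma(P)\le1$. Call a coordinate blank if all $n$ observations vanish there. This happens with probability $2^{-n}$, independently across coordinates. Given the data, the values $\theta_j$ at the blank coordinates are independent uniform signs, and $|\hat\theta_j-\theta_j|<1$ holds for at most one of the two signs. So every estimator satisfies
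$$\Pr(\|\hat\theta-\theta\|_\infty<1)\le(1-2^{-n-1})^d.$$
Letting $d\to\infty$ and $\eta\to0$ gives $\bar\rho_n\ge1$.
\end{proof}

\section{Applications to depth and to repeated scans}\label{appl}

For a center $\theta$ and a scale $c>0$, the metric depth takes the form $D(x)=[1+\|x-\theta\|/c]^{-1}$. Let $D_n$ be obtained by substituting $\hat\theta_n$ for $\theta$. Then $\sup_x|D_n(x)-D(x)|\le\|\hat\theta_n-\theta\|/c$. In a space of nontrivial type, Theorem \ref{thm} gives
$$\Bigl\|\sup_{x\in\F}|D_n(x)-D(x)|\Bigr\|_{L^2}\le\frac{C^{\log^* n}}{\sqrt n}\,\frac{\sigma(P)}c.$$
When $c$ is comparable to $\sigma(P)$, a subsample of barely more than $\delta^{-2}$ curves thus determines the whole depth function to accuracy $\delta$. This size does not depend on the symmetric distribution, the number of curves in the data set or the grid.

Symmetry also arises from the design of a study. Let $X$ and $X'$ be two scans of one subject, and suppose that $X$ and $X'-\theta$ are exchangeable, so that $\theta$ is a test--retest effect. Then $X'-X$ is symmetric about $\theta$, however skewed the scans are. The same holds for two independent samples whose laws differ by a shift. In any space of nontrivial type, such an effect can therefore be estimated at the nearly parametric rate, although the two means separately may be estimable only at rate $n^{1/p_*-1}$.

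\section{Conclusion}\label{conc}

Whenever the geometry of a space lets the sample mean converge uniformly at some rate, a center of symmetry can be located at the root-$n$ rate, up to a factor $C^{\log^* n}$. With nuisance subspaces allowed, these are exactly the spaces in which uniform estimation is possible at all.

We do not know whether the factor $C^{\log^* n}$ can be removed. Nor do we determine the rate in a general space of trivial type without nuisance, although Corollary \ref{L1} shows that it can still be nearly parametric. Finally, the fits in Definition \ref{upd} are convex problems, but our constants are large and we have not studied the estimator numerically.

\end{document}
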